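# Sharp Noise-Level KL Rates for Multi-Marginal Schrödinger Bridge Surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

A prior over 3D objects can be reweighted by the density ratios of $N$ rendered slices, with a strength set by a noise level $\sigma$. Chen, Xu and Singh compared this annealed surrogate $\Pi_\sigma$ with the multi-marginal Schrödinger bridge $P^\star$. Under noise alignment, screening and conditional concentration, they proved a KL rate $O(N\sigma^2)$ and a total-variation rate $O(\sqrt N\sigma)$. They left the sharp dependence on $N$ open, and we determine it. Under the same hypotheses, and for every data scale $\sigma_{\rm data}<1$, the worst-case errors are

$$\mathrm{KL}(\Pi_\sigma\|P^\star)\asymp\min\{N\sigma^2,\,N^2\sigma^4\},\qquad \|\Pi_\sigma-P^\star\|_{\rm TV}\asymp\min\{1,\,N\sigma^2\}.$$

So when $N\sigma^2\le1$, both earlier rates can be squared, and nothing better is possible. Our upper bound holds for every data scale and for both directions of KL. It uses screening and concentration at only one noise level. We also find the sharp rate for every alignment exponent between one and two, and a bound free of $N$ in terms of single-slice quantities.

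## 1 Introduction

Diffusion models trained on 2D images are often used to generate 3D objects. One idealization of this practice starts from a prior on objects, scores each rendered slice against a target 2D law, and reweights the prior by the average score. The EDM noise schedule [2] sets the strength of the reweighting.

Chen, Xu and Singh [1] measure this construction against the Schrödinger bridge with the same slice marginals. Their main result is a KL bound of order $N\sigma^2$. They observe that the order becomes $N\sigma^4$ if their concentration hypotheses hold at a finer scale, and they give an example with $N=4$ whose error has order $\sigma^4$. This leaves a question:

> Under their hypotheses, how large can the error be as a function of both $N$ and $\sigma$?

Neither $N\sigma^2$ nor $N\sigma^4$ is the answer.

### 1.1 The bridge and its surrogate

Let $p_0$ be a prior on a standard Borel space $\Theta$, and let $Y_i=S_i(\theta)\in\mathbb R^d$, $1\le i\le N$, be measurable slices. Write $\mu_i$ for the law of $Y_i$ under $p_0$. Each target $q_i$ is equivalent to $\mu_i$, and $\ell_i=\log(dq_i/d\mu_i)$. For weights $w_i>0$ that sum to one, the surrogate is

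$$\frac{d\Pi_\sigma}{dp_0}\propto\exp\Big(\beta(\sigma)\sum_i w_i\ell_i(Y_i)\Big),\qquad \beta(\sigma)=\frac1{\sigma^2+\sigma_{\rm data}^2}.$$

The bridge $P^\star$ minimizes $\mathrm{KL}(P\|p_0)$ among laws under which $Y_i\sim q_i$ for all $i$. We write $J(P,Q)=\mathrm{KL}(P\|Q)+\mathrm{KL}(Q\|P)$.

### 1.2 Overview and main results

Noise alignment asks that the slice terms of $\log(d\Pi_\sigma/dP^\star)$ have Lipschitz bounds of order $\sigma^\alpha$. The concentration hypotheses are measured against these bounds. The main result of [1] has $\alpha=1$, and the finer scale mentioned there is $\alpha=2$.

**Informal Theorem 1 (Sharp rate).** Fix $\alpha\in[1,2]$ and $\sigma_{\rm data}<1$. Over all problems with $N\ge3$ slices that satisfy the hypotheses of [1] with exponent $\alpha$ and fixed constants,

$$\sup\mathrm{KL}(\Pi_\sigma\|P^\star)\asymp\min\{N\sigma^{2\alpha},N^{2/\alpha}\sigma^4\},\qquad \sup\|\Pi_\sigma-P^\star\|_{\rm TV}\asymp\min\{1,N^{1/\alpha}\sigma^2\}.$$

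This combines Theorems 2.3 and 3.1. The range $\sigma_{\rm data}<1$ contains the EDM value $1/2$.

**Informal Theorem 2 (Bounds free of $N$).** If $\Pi_0=P^\star$, then $J(\Pi_\sigma,P^\star)=O(\sigma^4)$, with a constant given by weighted averages of first and second moments of the $\ell_i$. No screening, concentration or Lipschitz condition is needed. Under the hypotheses of [1], the error vanishes when $\sigma_{\rm data}>1$. When $\sigma_{\rm data}=1$ and $d$ is fixed, it is $O(\sigma^4)$ uniformly in $N$.

We make three **contributions**. **(a) A faster upper bound.** In §2 we transfer concentration from one noise level to all lower levels. **(b) A matching lower bound.** In §3 we construct problems that meet every hypothesis at every noise level, although for $\alpha=1$ the log density of their bridge has variance of order $N^2$. This is the main technical step. **(c) The source of the dependence on $N$.** In §4 we show that it requires individual slices to carry growing information.

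## 2 One noise level controls all lower levels

**Setup.** We keep the standing conditions of [1]. The surrogate normalizers are finite. The bridge exists, has finite KL divergence from $p_0$, and satisfies $dP^\star/dp_0\propto\exp\sum_i\varphi_i^\star(Y_i)$ with finite potentials. Put

$$g_{i,\sigma}=\beta(\sigma)w_i\ell_i-\varphi_i^\star,\qquad h_\sigma=\sum_i g_{i,\sigma}(Y_i),$$

so that $d\Pi_\sigma/dP^\star\propto e^{h_\sigma}$. We say that $X$ has *proxy* $v$ if $\log\mathbb Ee^{t(X-\mathbb EX)}\le t^2v/2$ for all real $t$.

Draw $\theta\sim\Pi_\sigma$ and let $\widetilde Y_i=Y_i+\zeta_i$, with independent $\zeta_i\sim\mathcal N(0,\sigma^2I_d)$. The hypotheses at level $\sigma$ are that the slices are integrable and that the following hold.

- **(H1) Alignment.** Each $g_{i,\sigma}$ has an $L_i$-Lipschitz version on $\mathbb R^d$, with $L_i\le c_L\sigma^\alpha$.
- **(H2) Screening.** For all $i,j$, a version of the law of $Y_j$ given $\widetilde Y_1,\dots,\widetilde Y_i$ has finite first moments and, for almost every past, is $\gamma(|i-j|)$-Lipschitz in $W_1$ as a function of the value $u\in\mathbb R^d$ of $\widetilde Y_i$. Here $\gamma(0)=1$ and $\sum_{r\ge1}\gamma(r)\le\Gamma$.
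- **(H3) Latent concentration.** Let $\Phi_i(u)$ be the conditional mean of $h_\sigma$ computed from these versions. Let $H_i(x)$ be the average of $\Phi_i(x+\zeta_i)$ over $\zeta_i$, and let $a_i=\sum_jL_j\gamma(|i-j|)$. Given $\widetilde Y_1,\dots,\widetilde Y_{i-1}$, the variable $H_i(Y_i)$ has proxy $a_i^2K^2$.
- **(H4) Posterior concentration.** Given all the $\widetilde Y_i$, the field $h_\sigma$ has proxy $C_{\rm post}\sigma^2\sum_iL_i^2$.

Fix $\alpha\in[1,2]$ and positive numbers $\sigma_{\rm data},\sigma_1,c_L,\Gamma,K,C_{\rm post}$. Let $\mathcal P_N^\alpha$ be the class of problems with $N$ slices that satisfy (H1)–(H4) at every $\sigma\in(0,\sigma_1]$. For $\alpha=1$, these are the hypotheses of [1, Corollary 4.2]. Constants $c,C,C_0>0$ depend only on the fixed numbers unless we say otherwise.

We use the concentration theorem of [1, Theorem 3.1]. Under (H1)–(H4), it states that $h_\sigma$ has proxy

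$$v_\sigma=C_{\rm post}\sigma^2\sum_iL_i^2+\sum_ia_i^2(K^2+\sigma^2)\le C_0N\sigma^{2\alpha}\tag{1}$$

under $\Pi_\sigma$. The inequality follows from $a_i\le(1+2\Gamma)c_L\sigma^\alpha$.

**All surrogates lie on one path.** Define

$$F=\log\frac{dP^\star}{dp_0},\qquad \varepsilon=\varepsilon(\sigma)=\frac{\sigma^2}{\sigma^2+\sigma_{\rm data}^2}.$$

Note that $\varepsilon\asymp\sigma^2$ on $(0,\sigma_1]$. The first assertion below was observed in [1].

**Lemma 2.1 (Geometric path).** *If (H1) holds along a sequence $\sigma\downarrow0$, then $\Pi_0=P^\star$. If $\Pi_0=P^\star$, then $h_\sigma=-\varepsilon F$ up to an additive constant.*

*Proof.* Outside one $\mu_i$-null set, $|g_{i,\sigma}(x)-g_{i,\sigma}(x')|\to0$ along the sequence. So $\beta(0)w_i\ell_i-\varphi_i^\star$ is almost everywhere constant. The second assertion follows from $\beta(\sigma)=(1-\varepsilon)\beta(0)$. □

**Lemma 2.2 (Transfer between levels).** *Suppose $\Pi_0=P^\star$ and $h_{\sigma_*}$ has proxy $v>0$ under $\Pi_{\sigma_*}$. For $\sigma\le\sigma_*$ and $\rho=\varepsilon(\sigma)/\varepsilon(\sigma_*)$,*

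$$J(\Pi_\sigma,P^\star)\le\min\{2\rho v,\ \rho^2(4v^2+3v)\}.$$

*Proof.* Under $\Pi_{\sigma_*}$, let $X=\mathbb Eh_{\sigma_*}-h_{\sigma_*}$ and $\psi(s)=\log\mathbb Ee^{sX}$. Then $0\le\psi(s)\le s^2v/2$. Tilting by $e^{sX}$ gives $P^\star$ at $s=1$ and $\Pi_\sigma$ at $s=1-\rho$. Hence

$$J(\Pi_\sigma,P^\star)=\rho\,[\psi'(1)-\psi'(1-\rho)].$$

Convexity gives $\psi'(1-\rho)\ge\psi'(0)=0$ and $\psi'(1)\le\psi(2)-\psi(1)\le2v$. This proves the first bound.

Next fix $s\in[0,1]$, and let $r^2$ be the second moment of $X$ under the tilt by $e^{sX}$. For $t>0$, the map $x\mapsto\cosh(t\sqrt x)$ is convex. Jensen's inequality gives

$$\tfrac12e^{tr}\le\cosh(tr)\le\tfrac12\big(e^{\psi(s+t)}+e^{\psi(s-t)}\big)e^{-\psi(s)}\le e^{(1+t)^2v/2}.$$

Taking $t^2=1+2(\log2)/v$ yields $r\le v+\sqrt{v^2+2v\log2}$. So $\psi''(s)\le r^2\le4v^2+3v$, and the second bound follows. □

**Theorem 2.3 (Upper bound).** *For every problem in $\mathcal P_N^\alpha$ and every $\sigma\in(0,\sigma_1]$,*

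$$J(\Pi_\sigma,P^\star)\le C\min\{N\sigma^{2\alpha},N^{2/\alpha}\sigma^4\},\qquad\|\Pi_\sigma-P^\star\|_{\rm TV}\le C\min\{1,N^{1/\alpha}\sigma^2\}.$$

*For $\alpha=1$, it suffices that $\Pi_0=P^\star$ and that (H1)–(H4) hold at the single level $\sigma_1$.*

*Proof.* Lemma 2.2 with $\sigma_*=\sigma$ and (1) give $J\le2C_0N\sigma^{2\alpha}$.

Now let $\sigma_*=\sigma_1N^{-1/(2\alpha)}$. If $\sigma\ge\sigma_*$, then $N\sigma^{2\alpha}$ is bounded below, so it is at most $C(N\sigma^{2\alpha})^{2/\alpha}$. If $\sigma<\sigma_*$, apply the second bound of Lemma 2.2 with $v=C_0\sigma_1^{2\alpha}$ and $\rho\le CN^{1/\alpha}\sigma^2$. In both cases $J\le CN^{2/\alpha}\sigma^4$. Pinsker's inequality gives the TV bound.

For the last assertion, use both bounds of Lemma 2.2 with $\sigma_*=\sigma_1$, $v=C_0N\sigma_1^2$ and $\rho\le C\sigma^2$. □

**What this changes.** For $\alpha=1$, a TV error $t$ is guaranteed at $\sigma\asymp\sqrt{t/N}$. The earlier bound required $\sigma\asymp t/\sqrt N$.

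## 3 The rate is attained

The term $v^2$ in Lemma 2.2 is responsible for the factor $N^2$. One might hope to remove it by using the hypotheses at all lower noise levels. The next theorem rules this out.

**Theorem 3.1 (Lower bound).** *Let $\sigma_{\rm data}<1$, $N\ge3$ and $\sigma\in(0,\sigma_1]$. The class $\mathcal P_N^\alpha$ contains problems with $d=1$ and $\gamma(r)=\Gamma2^{-r}$ for $r\ge1$ that satisfy, respectively,*

$$\mathrm{KL}(\Pi_\sigma\|P^\star)\ge c\min\{N\sigma^{2\alpha},N^{2/\alpha}\sigma^4\},\qquad\|\Pi_\sigma-P^\star\|_{\rm TV}\ge c\min\{1,N^{1/\alpha}\sigma^2\}.$$

*For each $N$, a single problem satisfies both bounds at all levels with $N\varepsilon(\sigma)^\alpha\le1$. If $\sigma_{\rm data}^2N$ is an integer not exceeding $N-2$, the weights can be uniform.*

**The mechanism.** Consider $\alpha=1$. Under the bridge, a random walk takes $n$ steps of variance $1/n$ in a well with a flat bottom. The sum of its squared positions has variance of order $n^2$. Annealing gives the well curvature $\varepsilon$, so the walk forgets its position within about $\sqrt{n/\varepsilon}$ steps. One step then moves the predicted sum by at most about $\varepsilon^{-1/2}$. It moves the prediction of $h_\sigma$ by at most about $\varepsilon^{1/2}\asymp\sigma$, which is what (H3) allows.

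Two more devices are needed. A second walk creates a symmetry that makes alignment exact. A saturating readout passes the sum to a slice while keeping screening valid for extreme observations.

**The construction.** Fix an even, bounded, nonnegative $C^2$ function $f$ with

$$f(x)=x^2/2\ \text{ on }[-1,1],\qquad|f'|\le2,\qquad|f''|\le1.$$

For example, let $f''$ interpolate linearly between the values $1,1,-1,0$ at $|x|=0,1,3,5$ and vanish beyond.

Choose positive integers $n,B,m$ with $M+m\le N$, where $M=2nB$. Put $b=\eta n^{1/\alpha-1}$, with $\eta\in(0,1]$ a small constant.

The latent variable is $(z,y)\in\mathbb R^M\times\mathbb R$. The vector $z$ consists of $B$ consecutive blocks, each listed as $(U_1,V_1,\dots,U_n,V_n)$. In each block, set $U_0=V_0=0$, $x_k=(U_k+V_k)/\sqrt2$ and $x_k'=(U_k-V_k)/\sqrt2$. With sums over all blocks and all sites $1\le k\le n$, define

$$D(z)=\sum\big[f(x_k)-f(x_k')\big],$$

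$$E(z)=\frac n2\sum\big[(U_k-U_{k-1})^2+(V_k-V_{k-1})^2\big]+\frac b2\sum\big[U_k^2+V_k^2-f(x_k)-f(x_k')\big].$$

For a large $R$, let $\chi(y)=R\sin(y/R)$ and $\Lambda(s)=\log\mathbb Ee^{s\chi(Z)}$, where $Z\sim\mathcal N(0,1)$. For $\varepsilon\in[0,1]$, set

$$Q_\varepsilon(dz,dy)\propto\exp\Big(-E(z)-\Lambda(D(z))-\frac{y^2}2+\big(D(z)+\tfrac b2-b\varepsilon\big)\chi(y)\Big)\,dz\,dy.\tag{2}$$

For a large $A$, let $\lambda_i=A^{N+1-i}$. There are three kinds of slices:

- *walk slices* $Y_i=\lambda_iz_i$, for $i\le M$;
- *readout slices* $Y_i=\lambda_iy$, for $M<i\le M+m$;
- *null slices* $Y_i=0$, for $i>M+m$.

Take $p_0=Q_1$, and let $q_i$ be the law of $Y_i$ under $Q_0$. Each readout slice has weight $\sigma_{\rm data}^2/m$. The other slices share the remaining weight equally.

**Proposition 3.2 (Admissibility).** *There is an $\eta$, depending only on the fixed constants, with the following property. For all $n,B,m$, one can choose $R$ and then $A$ so that this problem lies in $\mathcal P_N^\alpha$ with $\gamma(r)=\Gamma2^{-r}$ for $r\ge1$. Moreover, $P^\star=Q_0$ and $\Pi_\sigma=Q_{\varepsilon(\sigma)}$.*

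**Proposition 3.3 (Size of the gap).** *For these choices, if $\varepsilon bn\le1$, then $\mathrm{KL}(Q_\varepsilon\|Q_0)\ge cB(\varepsilon bn)^2$. If also $B=1$, then $\|Q_\varepsilon-Q_0\|_{\rm TV}\ge c\,\varepsilon bn$.*

Both propositions are proved in Appendix B.

*Proof of Theorem 3.1.* Take $m=1$, or $m=\sigma_{\rm data}^2N$ for uniform weights. In either case $N-m\ge\max\{2,cN\}$. Choose

$$n=\min\big\{\lfloor(N-m)/2\rfloor,\lfloor\varepsilon^{-\alpha}\rfloor\big\}\asymp\min\{N,\varepsilon^{-\alpha}\}.$$

Then $\varepsilon bn=\eta\varepsilon n^{1/\alpha}\le1$. With $B=\lfloor(N-m)/(2n)\rfloor\ge cN/n$, Proposition 3.3 gives

$$\mathrm{KL}(\Pi_\sigma\|P^\star)\ge cN\varepsilon^2n^{2/\alpha-1}\ge c\min\{N^{2/\alpha}\varepsilon^2,N\varepsilon^\alpha\}.$$

With $B=1$, it gives a TV distance of at least $c\min\{N^{1/\alpha}\varepsilon,1\}$. When $N\varepsilon^\alpha\le1$, both choices have $n=\lfloor(N-m)/2\rfloor$ and $B=1$, independently of $\sigma$. □

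**A Gaussian example for $\alpha=2$.** The construction uses slices of very different scales, as the hypotheses permit. At $\alpha=2$ there is also an example with bounded scales.

Let $N=2n$ with $n>\sigma_{\rm data}^{-2}>1$. Take $p_0=\mathcal N(0,I_n)$. Let $Y_i=\theta_i$ for $i\le n$ and $Y_i=n^{-1}\sum_k\theta_k$ for $i>n$. The targets are the slice laws of $\mathcal N(\mathbf1,I_n)$. Up to constants, $\ell_i(Y_i)$ is $\theta_i$ in the first group and $\sum_k\theta_k$ in the second.

Spread weight $W$ evenly over the second group and $1-W$ evenly over the first, where $W+(1-W)/n=\sigma_{\rm data}^2$. Then $\Pi_\sigma=\mathcal N((1-\varepsilon)\mathbf1,I_n)$ and $P^\star=\Pi_0$. With $\varphi_i^\star=\beta(0)w_i\ell_i$, we may take $L_i=\varepsilon$.

After $i\le n$ observations, the posterior covariance of $\theta$ is diagonal, with $i$th entry at most $\sigma^2$. After $i\ge n$ observations, it is at most $\sigma^2I_n$ and has $\mathbf1$ as an eigenvector. A unit change in $\widetilde Y_i$ translates the law of $Y_j$ by the posterior covariance of $Y_i$ and $Y_j$ divided by $\sigma^2$. This is at most $1$ for $j=i$ and at most $1/n$ otherwise. So the hypotheses hold with $c_L=\sigma_{\rm data}^{-2}$, $\Gamma=2$, $K=1$ and $C_{\rm post}=2$. The gap is

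$$\mathrm{KL}(\Pi_\sigma\|P^\star)=N\varepsilon^2/4.$$

## 4 Growth in $N$ requires informative slices

The condition $\Pi_0=P^\star$ is necessary for $\Pi_\sigma\to P^\star$ in total variation, as one sees by taking an almost sure limit of the densities. Because the weights sum to one, this condition alone gives a quantitative bound. Define

$$m_1=\sum_iw_iJ(q_i,\mu_i),\qquad m_2=\sum_iw_i\,\mathbb E_{q_i}(\ell_i)_+^2,\qquad\delta=\frac{\varepsilon}{\sigma_{\rm data}^2}\le\frac{\sigma^2}{\sigma_{\rm data}^4}.$$

**Theorem 4.1 (Single-slice bound).** *Assume only the standing conditions and $\Pi_0=P^\star$. For all $\sigma>0$,*

$$J(\Pi_\sigma,P^\star)\le\min\{\delta m_1,\ \delta^2(4m_1+2m_2)\}.$$

The proof, in Appendix C, uses Hölder's inequality to replace a joint exponential moment by single-slice moments. Both $m_1$ and $m_2$ are averages that involve no joint law. If they stay bounded, the error is $O(\sigma^4)$ for any number of slices and any dependence between them.

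The next result shows that the restriction on the data scale in Theorem 3.1 is needed. It is also proved in Appendix C.

**Proposition 4.2 (Large data scales).** *Consider a problem in $\mathcal P_N^\alpha$. If $\sigma_{\rm data}>1$, then $\Pi_\sigma=P^\star=p_0$. If $\sigma_{\rm data}=1$, then $J(\Pi_\sigma,P^\star)\le C_d\,\sigma^4$ on $(0,\sigma_1]$, where $C_d$ depends only on $d$ and the fixed constants.*

## 5 Related work

**Slice surrogates.** The model, the hypotheses and the bound (1) are due to Chen, Xu and Singh [1]. So is the upper bound $O(N\sigma^4)$ on $\mathrm{KL}(\Pi_\sigma\|P^\star)$ for $\alpha=2$. We know of no earlier lower bound that grows with $N$ for this problem.

**Tempering.** Lemma 2.1 places the surrogate on a geometric tempering path. Chopin, Crucinio and Korba [3] give a KL bound linear in the tempering gap, and a local quadratic expansion in terms of Fisher information. In those terms, we determine how large the Fisher information can be under (H1)–(H4). The variance estimate in Lemma 2.2 is an elementary relative of the bounds for Esscher transforms in [4]. Averaging marginal log ratios with weights that sum to one goes back to generalized iterative scaling [5].

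**Stability of bridges.** Quantitative dependence of multi-marginal bridges on their marginals is studied in [6, 7]. Yao, Kim and Schiebinger [8] obtain estimates that are asymptotically independent of the number of marginals, for a Brownian reference. These works perturb the constraints and do not address the annealed surrogate.

**Comparison estimates.** Lemma A.2 is a Dobrushin-type comparison, and we claim no novelty for it. Related covariance estimates appear in [9]. Couplings of diffusions in weighted $\ell^1$ distances appear in [10].

## 6 Conclusions

Under the hypotheses of [1], and for $\sigma_{\rm data}<1$, the worst-case KL error has order $\min\{N\sigma^2,N^2\sigma^4\}$. The condition $N\sigma^2\to0$ is therefore necessary as well as sufficient for convergence uniformly over the class. Within that regime, the worst-case error is the square of the earlier bound. Concentration at the finer scale lowers the coefficient of $\sigma^4$ from $N^2$ to $N$, and no further.

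**Open questions.** Our Gaussian example has bounded slice scales, but its screening profile depends on $N$. Our main construction has a fixed profile but unbounded scales. We do not know the sharp rate when both restrictions are added to the hypotheses. Like [1], we treat the static law only, without sampling or estimation error.

## A Tools for log-concave laws

Let $\nu\propto e^{-W}$ on a Euclidean space, where $W$ is $C^2$ and strongly convex, with bounded Hessian. Fix a coordinate $i$ and let $\nu^t\propto e^{tz_i}\nu$.

**Lemma A.1 (One coordinate).** *Suppose $\nabla^2W\succeq\mathsf H\succ0$ for a constant matrix $\mathsf H$, and let $\phi:\mathbb R\to\mathbb R$ be 1-Lipschitz. Then $\phi(z_i)$ has proxy $(\mathsf H^{-1})_{ii}$, and hence at most that variance. Its means under $\nu$ and $\nu^t$ differ by at most $|t|(\mathsf H^{-1})_{ii}$.*

*Proof.* By the Bakry–Émery criterion and Herbst's argument [11, Chapter 5], an $a$-Lipschitz function has proxy $a^2$ whenever the potential has Hessian at least $I$. Apply this in the coordinates $\mathsf H^{1/2}z$. Tilting preserves the Hessian, and the derivative of the mean in $t$ is $\mathrm{Cov}_{\nu^t}(\phi(z_i),z_i)$. Cauchy–Schwarz gives the last assertion. □

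**Lemma A.2 (Weighted comparison).** *Suppose positive numbers $\omega_j,c_j$ satisfy, everywhere and for all $j$,*

$$\omega_j\,\partial_{jj}W-\sum_{k\ne j}\omega_k|\partial_{jk}W|\ge c_j.\tag{3}$$

*If $|\phi(z)-\phi(z')|\le\sum_jc_j|z_j-z_j'|$, then $|\mathbb E_{\nu^t}\phi-\mathbb E_\nu\phi|\le\omega_i|t|$.*

*Proof.* Run stationary Langevin diffusions for $\nu^t$ and $\nu$ with the same Brownian motion. Their difference solves $\dot\Delta=-\bar{\mathsf H}\Delta+te_i$, where $\bar{\mathsf H}$ averages $\nabla^2W$ over the segment between them. This average also satisfies (3). So at almost every time $s$,

$$\frac d{ds}\sum_j\omega_j|\Delta_j|\le-\sum_jc_j|\Delta_j|+\omega_i|t|.$$

By stationarity, $|\mathbb E_{\nu^t}\phi-\mathbb E_\nu\phi|\le\mathbb E\sum_jc_j|\Delta_j(s)|$ for every $s$. Average over $s\in[0,s_0]$ and let $s_0\to\infty$. □

## B Proofs for the lower bound

### B.1 The bridge and the surrogate

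The functions $f$ and $\Lambda$ are even, and $\chi$ is odd. Consider the reflections

$$(U,V,y)\mapsto(U,-V,-y),\qquad(U,V,y)\mapsto(-U,V,-y),$$

applied in all blocks. Each preserves $E$ and changes the sign of $D$, so each maps $Q_0$ to $Q_1$. Every walk coordinate is fixed by one of them. Hence $\ell_i=0$ for walk slices. The same is true for null slices.

By (2), $dQ_0/dQ_1\propto e^{b\chi(y)}$. Thus $\ell_i(Y_i)=b\chi(y)$ up to a constant for each readout slice. This function is bounded, and its mean is the same under all feasible $P$. So $\mathrm{KL}(P\|p_0)=\mathrm{KL}(P\|Q_0)+\text{const}$ on the feasible set, and $P^\star=Q_0$.

Take $\varphi_i^\star=\ell_i/m$ on readout slices and zero elsewhere. The standing conditions hold. Since $\beta(\sigma)\sigma_{\rm data}^2=1-\varepsilon$,

$$\Pi_\sigma=Q_\varepsilon,\qquad h_\sigma=-\varepsilon b\chi(y)+\text{const}.\tag{4}$$

### B.2 Choosing $R$

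Integrating out $y$ shows that the $z$-marginal of $Q_\varepsilon$ is proportional to $\exp(-W_\varepsilon+e_\varepsilon)$, where

$$W_\varepsilon=E-b(\tfrac12-\varepsilon)D,\qquad e_\varepsilon=\tilde\Lambda(D+\tfrac b2-b\varepsilon)-\tilde\Lambda(D),\qquad\tilde\Lambda(s)=\Lambda(s)-\tfrac{s^2}2.$$

The potential $W_\varepsilon$ consists of the first sum in $E$, whose Hessian we call $\mathsf H_0\succ0$, and the site terms

$$b\big[\tfrac12(U_k^2+V_k^2)-(1-\varepsilon)f(x_k)-\varepsilon f(x_k')\big].$$

Put $p=(1-\varepsilon)f''(x_k)$ and $p'=\varepsilon f''(x_k')$. In the variables $(U_k,V_k)$, the Hessian of a site term has diagonal entries $b(1-(p+p')/2)$. Its off-diagonal entry has size $b|p-p'|/2\le1/2$. The diagonal exceeds this size by

$$b(1-\max\{p,p'\})\ge\kappa:=b\varepsilon(1-\varepsilon).\tag{5}$$

In particular, the site terms are convex.

Let $S=1+\sup|D|$. As $R\to\infty$, we have $\chi(y)\to y$ with $|\chi(y)|\le|y|$. By dominated convergence, $\tilde\Lambda\to0$ in $C^2[-S,S]$. The first and second derivatives of $D$ are bounded. We can therefore fix $R\ge2S$ so that, for all $\varepsilon\in[0,1]$,

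$$\tfrac12\le\Lambda''\le2\text{ on }[-S,S],\qquad|e_\varepsilon|\le\tfrac14,\qquad|\partial_{jk}e_\varepsilon|\le\frac1{8nM},\qquad\nabla^2e_\varepsilon\preceq\tfrac12\mathsf H_0.\tag{6}$$

Given $z$, the potential of $y$ has second derivative at least $1-S/R\ge1/2$. Also $|\chi'|\le1$ and $|\partial_jD|\le3$. For 1-Lipschitz $\phi$, Lemma A.1 gives

$$\big|\partial_j\mathbb E[\phi(y)\mid z]\big|=|\partial_jD|\,\big|\mathrm{Cov}(\phi(y),\chi(y)\mid z)\big|\le6.\tag{7}$$

### B.3 Screening

Fix any $\sigma\in(0,\sigma_1]$ and put $s_j=\lambda_j^2/\sigma^2\ge A^2/\sigma_1^2$. Below, "$A$ large" refers to a threshold that may depend on $N,n,B,m,R$ and the fixed constants, but not on $\sigma$.

For arbitrary observations $u_1,\dots,u_i$, use the posterior

$$\nu_i\propto\exp\Big(-\sum_{j\le i}\frac{(u_j-Y_j)^2}{2\sigma^2}\Big)Q_\varepsilon.$$

It has finite moments. Changing $u_i$ by $t$ tilts it by $e^{tY_i/\sigma^2}$. Let $\gamma_{ij}$ be the $W_1$-Lipschitz constant of the law of $Y_j$ as a function of $u_i$, maximized over the past. By Kantorovich duality, we can bound it by testing against 1-Lipschitz functions. If either slice is null, then $\gamma_{ij}=0$.

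**Observing a walk slice.** Let $i\le M$. The conditional law of $y$ given $z$ is the same under $\nu_i$ as under $Q_\varepsilon$. The potential of the $z$-marginal has Hessian

$$\nabla^2W_\varepsilon-\nabla^2e_\varepsilon+\mathsf S_i\succeq\tfrac12\mathsf H_0+\mathsf S_i,\qquad\mathsf S_i=\mathrm{diag}(s_1,\dots,s_i,0,\dots,0).\tag{8}$$

Lemma A.1 gives $\gamma_{ii}\le\lambda_i^2/(\sigma^2s_i)=1$.

For the other slices we use Lemma A.2. Define

$$T=\min\big\{n+1,\lceil\sqrt{2n/\kappa}\,\rceil\big\},\qquad\Psi(r)=T^2-(T-r)_+^2.$$

The function $\Psi$ is nondecreasing and concave, with $\Psi(0)=0$, $1\le\Psi(1)\le2T$ and $\Psi(2)\le4T$. For integers $1\le r\le n$,

$$\frac\kappa n\Psi(r)+2\Psi(r)-\Psi(r-1)-\Psi(r+1)\ge2.\tag{9}$$

Indeed, for $r<T$ the last three terms sum to $2$. If $r\ge T$, then $T\le n$, so the first term is $\kappa T^2/n\ge2$, and the other three have nonnegative sum.

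Suppose coordinate $i$ is at site $k_0$ of its block. Give a coordinate $j>i$ at site $k$ the *depth* $r_j=k-k_0+1$ if it is in the same block, and $r_j=k$ if it is in a later block. Set

$$\omega_j=\frac1{2n}\quad(j<i),\qquad\omega_i=\frac{7T}{s_i},\qquad\omega_j=\frac{\Psi(r_j)}n\quad(j>i).$$

For $A$ large, $\omega_i\le1/(2n)$. All weights are at most $4n$, so by (6), $e_\varepsilon$ changes the left side of (3) by at most $1/2$. In $W_\varepsilon$, a coordinate interacts only with its predecessor and successor in the same chain, each with strength $n$, and with its partner at the same site. We check (3) in three cases.

*Case $j>i$, with depth $r$.* The partner has weight at most $\omega_j$. By (5), the site term contributes at least $\kappa\Psi(r)/n$. The predecessor, if any, has weight at most $\Psi(r-1)/n+1/(2n)$. So $\mathsf H_0$ contributes at least $2\Psi(r)-\Psi(r-1)-\Psi(r+1)-1/2$. This also holds at the last site, where the diagonal entry is $n$ and there is no successor, because $\Psi(r+1)\ge\Psi(r)$. By (9), we can take $c_j=1$.

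*Case $j=i$.* The observation contributes $7T$. The successor, partner, predecessor and $e_\varepsilon$ subtract at most $4T$, $T$, $1/2$ and $1/2$, respectively. We can take $c_i=1$.

*Case $j<i$.* The left side is at least $s_j/(2n)-(2n+\tfrac12)4n-\tfrac12$. For $A$ large, we can take $c_j=s_j/(4n)\ge1$.

So the mean of any test function allowed by Lemma A.2 is Lipschitz in $u_i$ with constant $\omega_i\lambda_i/\sigma^2=7T/\lambda_i$. By (7), for 1-Lipschitz $\phi$,

$$u_i\mapsto\mathbb E_{\nu_i}\phi(y)\quad\text{is }(42T/\lambda_i)\text{-Lipschitz}.\tag{10}$$

We obtain

$$\gamma_{ij}\le\frac{28nT\sigma^2}{\lambda_i\lambda_j}\quad(j<i),\qquad\gamma_{ij}\le\frac{42T\lambda_j}{\lambda_i}\quad(j>i).\tag{11}$$

**Observing a readout slice.** Let $M<i\le M+m$. We now work with the joint potential of $(z,y)$. For $Q_\varepsilon$, its Hessian entries are bounded by some $C_*\ge1$ independent of $A$ and $\varepsilon$, and its $yy$ entry is at least $1/2$. For $\nu_M$, the Hessian form at $(\xi,\xi_y)$ is therefore at least

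$$\Big(\min_js_j-MC_*-4MC_*^2\Big)|\xi|^2+\tfrac14\xi_y^2.$$

For $A$ large, this Hessian is at least $I/4$. The Hessian for $\nu_i$ is then at least $I/4+s_{M+1}e_ye_y^\top$, where $e_y$ is the unit vector of the $y$ coordinate. Lemma A.1 shows that, for 1-Lipschitz $\phi$,

$$u_i\mapsto\mathbb E_{\nu_i}\phi(y)\quad\text{is }(\lambda_i/\lambda_{M+1}^2)\text{-Lipschitz}.\tag{12}$$

For a readout slice $j$, this gives $\gamma_{ij}\le\lambda_i\lambda_j/\lambda_{M+1}^2$. That is at most $1$ if $j=i$, and at most $1/A$ otherwise.

For $j\le M$, apply Lemma A.2 with weight $1$ on each walk coordinate and $\omega_y=2MC_*/s_{M+1}$. For $A$ large, $\omega_y\le1$, and (3) holds with $c_y=MC_*$ and $c_j=s_j/2$. Hence

$$\gamma_{ij}\le\frac{2\lambda_j}{s_j}\,\omega_y\,\frac{\lambda_i}{\sigma^2}\le\frac{4MC_*\sigma_1^2}A.$$

Together with (11) and $T\le n+1$, these bounds show that $\gamma_{ii}\le1$ and that $\max_{i\ne j}\gamma_{ij}\to0$ as $A\to\infty$, uniformly in $\sigma$. So (H2) holds with $\gamma(r)=\Gamma2^{-r}$, $r\ge1$, for $A$ large.

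### B.4 Alignment and concentration

**Alignment.** Each $g_{i,\sigma}$ is $(\varepsilon/A)$-Lipschitz, and $\varepsilon\le C\sigma^\alpha$. For $A$ large, (H1) holds with $L_i=c_L\sigma^\alpha$ for all $i$. With this choice, $a_i\ge c_L\sigma^\alpha$.

**Posterior concentration.** By (4) and Lemma A.1, $h_\sigma$ has proxy $\varepsilon^2b^2/s_{M+1}\le\sigma^2\varepsilon^2/A^2$ under $\nu_N$. This gives (H4) for $A$ large.

**Latent concentration.** Let $i\le M$. Gaussian averaging preserves Lipschitz bounds. So by (4) and (10), $H_i(Y_i)$ is a $42\varepsilon bT$-Lipschitz function of $z_i$.

By (8), the Hessian for the $z$-marginal of $\nu_{i-1}$ is at least $\mathsf H=\mathsf H_0/2+\mathsf S_{i-1}$. Let $i'$ be the predecessor of $i$, and read $\xi_{i'}$ as zero if there is none. For $A$ large, all $s_j\ge n/2$, so

$$\xi^\top\mathsf H\xi\ge\frac n2\big[(\xi_i-\xi_{i'})^2+\xi_{i'}^2\big]\ge\frac n4\xi_i^2.$$

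Thus $(\mathsf H^{-1})_{ii}\le4/n$. Also $T^2/n\le8\min\{n,1/\kappa\}$. Lemma A.1 gives $H_i(Y_i)$ the conditional proxy

$$C_1\varepsilon^2b^2\min\{n,1/\kappa\},\tag{13}$$

where $C_1=32\cdot42^2$.

For a readout slice, (12) makes $H_i(Y_i)$ an $\varepsilon b$-Lipschitz function of $y$. The Hessian for $\nu_{i-1}$ is at least $I/4$, so the proxy is $4\varepsilon^2b^2$, which is smaller than (13). For a null slice, the proxy is zero.

Finally, $\min\{n,1/\kappa\}\le n^{\alpha-1}\kappa^{\alpha-2}$ and $b^\alpha n^{\alpha-1}=\eta^\alpha$. So (13) is at most

$$C_1\eta^\alpha\varepsilon^\alpha(1-\varepsilon)^{\alpha-2}\le C_1\eta^\alpha\Big(\frac\varepsilon{1-\varepsilon}\Big)^\alpha=C_1\Big(\frac\eta{\sigma_{\rm data}^2}\Big)^\alpha\sigma^{2\alpha}.$$

Hence (H3) holds if $C_1(\eta/\sigma_{\rm data}^2)^\alpha\le c_L^2K^2$. This condition involves only the fixed constants, so $\eta$ can be chosen before $R$ and $A$. Proposition 3.2 follows. □

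### B.5 The size of the gap

Assume $\varepsilon bn\le1$. We first show that

$$\mathrm{Var}_{Q_t}(D)\ge cBn^2\qquad(0\le t\le\varepsilon).\tag{14}$$

By (6), the $z$-marginal of $Q_t$ is at least $e^{-1/2}$ times the probability law proportional to $e^{-W_t}$. It suffices to prove (14) for the latter. Under that law, the paths $x$ and $x'$ of all blocks are independent. So it suffices to show that $G=\sum_{k\le n}f(x_k)$ has variance at least $cn^2$ in one block.

Let $\mathcal B$ be a standard Brownian motion. Relative to the law of $(\mathcal B_{k/n})_{k\le n}$, the path $x$ has density proportional to

$$\exp\Big(-b\sum_k\big[x_k^2/2-f(x_k)\big]-tbG\Big).$$

Since $0\le f(x)\le x^2/2$, the normalizer is at most one. On $\{\max_k|x_k|\le1\}$, the density is therefore at least $e^{-tbn/2}\ge e^{-1/2}$. The two events

$$\Big\{\sup_{[0,1]}|\mathcal B|\le\tfrac14\Big\},\qquad\Big\{\sup_{[0,1]}|\mathcal B|\le1,\ \inf_{[1/2,1]}\mathcal B\ge\tfrac12\Big\}$$

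have positive probabilities that do not depend on $n$. They force $G\le n/32$ and $G\ge n/16$, respectively. This proves (14).

**KL divergence.** We have $\mathbb E_{Q_t}[\chi(y)\mid z]=\Lambda'(D+b/2-bt)$. Since $\Lambda''\ge1/2$, it follows that $\mathrm{Var}_{Q_t}(\chi(y))\ge\mathrm{Var}_{Q_t}(D)/4$. The laws $Q_t$ form an exponential family, so

$$\mathrm{KL}(Q_\varepsilon\|Q_0)=\int_0^\varepsilon t\,\mathrm{Var}_{Q_t}(b\chi(y))\,dt\ge cB(\varepsilon bn)^2.$$

**Total variation.** Let $B=1$, so the range of $D$ is an interval of length at most $Cn$. The density ratio of the $z$-marginals of $Q_\varepsilon$ and $Q_0$ is

$$r(D)\propto\exp\big(\Lambda(D+\tfrac b2-b\varepsilon)-\Lambda(D+\tfrac b2)\big).$$

By (6), $(\log r)'\in[-2b\varepsilon,-b\varepsilon/2]$. Since $\mathbb E_{Q_0}r=1$ and $\varepsilon bn\le1$, the ratio $r$ lies between two positive constants. Thus $|r-1|\le C\varepsilon bn$, while (14) gives $\mathrm{Var}_{Q_0}(r)\ge c(\varepsilon bn)^2$. Therefore

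$$\|Q_\varepsilon-Q_0\|_{\rm TV}\ge\tfrac12\mathbb E_{Q_0}|r-1|\ge\frac{\mathrm{Var}_{Q_0}(r)}{2\sup|r-1|}\ge c\,\varepsilon bn.$$

This proves Proposition 3.3. □

## C Proofs for the bounds free of $N$

*Proof of Theorem 4.1.* We may assume $m_1<\infty$. Then $L=\sum_iw_i\ell_i(Y_i)$ is integrable under $P^\star$ and $p_0$, and the difference of its two means is $m_1$. Also $d\Pi_\sigma/dP^\star\propto e^{-\delta L}$.

Let $\psi(s)=\log\mathbb E_{P^\star}e^{-s(L-\mathbb E_{P^\star}L)}$. This function is convex, nonnegative, and finite on $[0,\beta(0)]$, an interval whose interior contains $\delta$. The mean of $L$ increases along the tilts from $p_0$ to $P^\star$. Hence

$$J(\Pi_\sigma,P^\star)=\delta\psi'(\delta)=\delta\big(\mathbb E_{P^\star}L-\mathbb E_{\Pi_\sigma}L\big)\le\delta m_1.$$

If $\delta>1/2$, this also gives the second bound.

Otherwise put $s=2\delta\le1$. Convexity gives $\delta\psi'(\delta)\le\psi(s)$. Hölder's inequality with exponents $1/w_i$, followed by $\log x\le x-1$, gives

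$$\psi(s)\le\sum_iw_i\,\mathbb E_{q_i}\big[e^{-s\ell_i}-1+s\ell_i\big].$$

For $x\ge0$, we have $e^{-sx}-1+sx\le s^2x^2/2$. For $x<0$, the power series gives $e^{-sx}-1+sx\le s^2(e^{-x}-1+x)$. The function $e^{-x}-1+x$ is nonnegative everywhere, and $\mathbb E_{q_i}[e^{-\ell_i}-1+\ell_i]=\mathrm{KL}(q_i\|\mu_i)$. So $\psi(s)\le s^2(m_2/2+m_1)$, as required. □

*Proof of Proposition 4.2.* By (1) and Lemma 2.1, $F$ has all exponential moments under $\Pi_{\sigma_1}$. Hence $J(P^\star,p_0)<\infty$. Data processing gives $J(q_i,\mu_i)\le J(P^\star,p_0)$, while $\Pi_0=P^\star$ gives

$$J(P^\star,p_0)=\sigma_{\rm data}^{-2}\sum_iw_iJ(q_i,\mu_i).$$

If $\sigma_{\rm data}>1$, this forces $P^\star=p_0$, and then $\Pi_\sigma=p_0$.

Let $\sigma_{\rm data}=1$. Equality must now hold in data processing for each slice. The entropy chain rule then gives $F=\ell_1(Y_1)$ almost surely.

We claim that $\ell_1$ has a Lipschitz constant independent of $N$. Up to a constant, $g_{i,\sigma}=-\varepsilon w_i\ell_i$. By (H1) at $\sigma_1$, each $w_i\ell_i$ has a version with Lipschitz constant $c_L\sigma_1^\alpha/\varepsilon(\sigma_1)$. By (H2), for every $\sigma$ the function

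$$\Xi_\sigma(u)=\mathbb E_{\Pi_\sigma}[F\mid\widetilde Y_1=u]$$

is $a$-Lipschitz, where $a=(1+\Gamma)c_L\sigma_1^\alpha/\varepsilon(\sigma_1)$. As $\sigma\downarrow0$,

$$\|F-\Xi_\sigma(\widetilde Y_1)\|_2\le\|\ell_1(Y_1)-\ell_1(\widetilde Y_1)\|_2\to0.$$

Also $|\Xi_\sigma(\widetilde Y_1)-\Xi_\sigma(Y_1)|\le a|\zeta_1|$, and $\Pi_\sigma\to P^\star$ in total variation. So $\Xi_\sigma\to\ell_1$ in $q_1$-probability. Passing to an almost surely convergent subsequence shows that $\ell_1$ has an $a$-Lipschitz version on $\mathbb R^d$.

Now work at level $\sigma_1$ with this version. Put $Z=\ell_1(Y_1)-\ell_1(\widetilde Y_1)$, so that

$$F=\Xi_{\sigma_1}(\widetilde Y_1)+\big(Z-\mathbb E[Z\mid\widetilde Y_1]\big).$$

By [1, Proposition D.6] with $i=1$, the variable $\mathbb E[h_{\sigma_1}\mid\widetilde Y_1]$ has proxy $a_1^2(K^2+\sigma_1^2)$. So the first term has a proxy independent of $N$. The second term has proxy $Ca^2\sigma_1^2d$, because $|Z|\le a|\zeta_1|$. Thus $h_{\sigma_1}$ has a proxy depending only on $d$ and the fixed constants. Lemma 2.2 with $\sigma_*=\sigma_1$ completes the proof. □
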